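# A Short Proof of the Error Formula for Sandwich Algorithms with Dummy Points

Claude

*Autonomous unpublished manuscript*

## Abstract

When several objectives conflict, a decision maker usually works with an approximation of the Pareto set and needs to know how accurate it is. Rennen, van Dam and den Hertog calculate this accuracy for a polytopal inner approximation and a strictly positive tolerance vector. They add dummy points to the polytope and solve one weighted sum problem for each relevant facet of the resulting convex hull.

In this paper, we give a short proof of their formula. A single descent step shows that the relevant facets describe exactly the points lying above the inner approximation. The proof uses no duality and only needs the dummy points to be shifted by positive amounts. To optimize over the feasible set instead of the Pareto set, we assume, as the original proof implicitly does, that every feasible point lies above a Pareto point. The same description also gives the formula under continuous, strictly increasing transformations of the objectives, and the tests for dominated points.

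**Keywords:** Convexity, Dummy points, ε-dominance, Multi-objective optimization, Pareto set, Sandwich algorithms, Transformations.

**JEL Classification:** C61.

## 1 Introduction

Many decisions involve objectives that cannot all be minimized at once. In radiation therapy, for instance, a better dose in the tumor tends to come with a worse dose in the nearby organs. The best possible trade-offs form the Pareto set $PS$. For convex problems, sandwich algorithms such as that of Solanki et al. (1993) enclose this set between an inner approximation $IPS$ and an outer approximation $OPS$. The gap between the two provides a quality guarantee. For a general treatment of such guarantees, see Warnow (2026).

Rennen et al. (2009) measure the error by the smallest multiple $\alpha$ of a tolerance vector $\varepsilon>0$ for which $IPS$ $\alpha\varepsilon$-dominates a given set. They enlarge the polytope $IPS$ with dummy points, and call a facet of the larger polytope relevant if it has an extreme point in $IPS$. Their main result (equations (6) and (7) together with Proposition 4) is the formula
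$$\alpha(PS,IPS)=\max_{(w,b)}\ \frac{b-\min_{z\in Z}w^\top z}{w^\top\varepsilon}.$$
Here $w^\top z\ge b$ runs over the inequalities of the relevant facets, and $Z$ is the set of feasible objective vectors, each of which is assumed to lie above a Pareto point. With $OPS$ in place of $PS$ and $Z$, the formula reduces the quality guarantee to finitely many LP-problems.

Much related work uses the unbounded set of all points above $IPS$ instead of dummy points. Examples are the sandwich algorithms of Bokrantz and Forsgren (2013) and Lammel et al. (2025), and the dual algorithm of Löhne et al. (2014). We borrow this viewpoint. Once such a set is given by linear inequalities, $\alpha$ is a translative function for which explicit formulas are known (Weidner (2018)). A different kind of dummy point was used by Özpeynirci and Köksalan (2010); see Przybylski et al. (2019) for a review.

The real content of the formula is therefore that the relevant facets supply *all* the inequalities that are needed. Our contribution is a direct proof of this fact by one feasible-direction step, a standard device in convex optimization. This has three benefits. Firstly, the error formula follows by rearranging an inequality. Secondly, the transformed formula and the tests for dominated points need no further geometry. Thirdly, the argument supplies an inequality that is left unproved in Lemma 6 of Rennen et al. (2009). All numbering and comments refer to their discussion paper; we have not compared it with the journal version of 2011.

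Section 2 fixes the notation. Sections 3 and 4 contain the complete proof of the error formula. Transformations are treated in Section 5 and dominated points in Section 6. In Section 7, we compare the proof with earlier arguments, and Section 8 concludes.

## 2 Problem definition and notation

For $x,y\in\mathbb R^m$, we write $x\leqq y$ if $x_i\le y_i$ for all $i$, and we then say that $y$ lies *above* $x$. If in addition $x\ne y$, we write $x\le y$ and say that $x$ *weakly dominates* $y$. If $x_i<y_i$ for all $i$, we write $x<y$ and say that $x$ *strongly dominates* $y$. The nonnegative orthant is $\mathbb R^m_{\geqq}$, and $e^i$ is the $i$th unit vector.

Let $Z\subset\mathbb R^m$ be the nonempty set of feasible objective vectors. The Pareto set $PS$ consists of the points of $Z$ that no point of $Z$ weakly dominates. Whenever we replace $PS$ by $Z$, we assume that
$$Z\subseteq PS+\mathbb R^m_{\geqq}. \tag{1}$$
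This holds if $Z$ is compact: for $z\in Z$, minimize the sum of the coordinates over $\{u\in Z\mid u\leqq z\}$. Rennen et al. (2009) use this property in the proofs of their Proposition 4 and Lemma 12. If the optimum over $Z$ in question is attained, their proofs and ours need it only at one optimal point.

The inner approximation $IPS\subset\mathbb R^m$ can be any nonempty polytope, of any dimension. We denote its set of extreme points by $IPS^E$.

**Definition 1.** For each $y\in IPS^E$ and $i=1,\dots,m$, fix a number $s_i(y)>0$. The *dummy points* are $d^i(y)=y+s_i(y)e^i$, and $D$ is the set of all of them. We put
$$P=\operatorname{conv}(IPS\cup D),\qquad Q=IPS+\mathbb R^m_{\geqq}.$$

In Rennen et al. (2009), all points satisfy $0\leqq y\leqq z^{ub}$, and $s_i(y)=mz^{ub}_i+\theta-y_i$ with $\theta>0$. These numbers are positive, so their construction is a special case.

The polytope $P$ is full-dimensional, as it contains $y,d^1(y),\dots,d^m(y)$. Each facet thus has the form $P\cap H(w,b)$, where $H(w,b)=\{z\mid w^\top z=b\}$, $\|w\|=1$, and $w^\top z\ge b$ on $P$. We call $w$ the *inner normal* and $w^\top z\ge b$ the *facet inequality*.

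**Definition 2.** A facet of $P$ is *relevant* if one of its extreme points belongs to $IPS$. The set of hyperplanes of the relevant facets is $RH$.

We use two textbook facts about polytopes (see, e.g., Ziegler (1995), Lecture 2):

- A linear function attains its minimum over a nonempty polytope at an extreme point.
- A full-dimensional polytope has finitely many facets, which are polytopes, and it is the solution set of its facet inequalities.

## 3 Relevant facets

### 3.1 General idea behind the proof

The set $Q$ is convex and contains both $IPS$ and $D$. Hence
$$IPS\subseteq P\subseteq Q. \tag{2}$$
Suppose that a point $p$ satisfies the relevant facet inequalities. We show that only relevant facets touch $IPS$. From any point of $IPS$, we can therefore take a small step towards $p$ without leaving $P$. By (2), we can then move down into $IPS$ again. If the starting point exceeded $p$ in some coordinate, the largest excess has now decreased. A point of $IPS$ that minimizes the largest excess must thus lie below $p$.

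### 3.2 Describing $Q$ by the relevant facets

The first lemma deals with the facets that touch $IPS$. Its sign argument is that of Lemma 2 in Rennen et al. (2009).

**Lemma 1.** *If a facet $F=P\cap H(w,b)$ meets $IPS$, then $w\ge0$ and $F$ is relevant. In particular, $w\ge 0$ for every $H(w,b)\in RH$.*

*Proof.* The minimum of $w^\top z$ over $IPS$ equals $b$ and is attained at some $y\in IPS^E$. For each $i$, we have $b\le w^\top d^i(y)=b+s_i(y)w_i$, so $w\ge0$.

Let $v$ be an extreme point of $F$ that minimizes the sum of the coordinates over $F$. By (2), some $u\in IPS$ satisfies $u\leqq v$. Then $b\le w^\top u\le w^\top v=b$, so $u\in F$. The choice of $v$ now forces $v=u\in IPS$. ∎

The second lemma contains the descent step.

**Lemma 2.** *A point $p\in\mathbb R^m$ belongs to $Q$ if and only if $w^\top p\ge b$ for all $H(w,b)\in RH$.*

*Proof.* These inequalities hold on $IPS$, and hence on $Q$ because $w\ge0$.

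Conversely, let $p$ satisfy them, and let $y$ minimize the continuous function $\mu(u)=\max_i(u_i-p_i)$ over the compact set $IPS$. A facet inequality of $P$ that is tight at $y$ is relevant by Lemma 1, so it holds on the whole segment from $y$ to $p$. The finitely many other facet inequalities are strict at $y$. Hence $q=y+t(p-y)\in P$ for some $t\in(0,1)$. By (2), some $u\in IPS$ satisfies $u\leqq q$, which gives
$$\mu(y)\le\mu(u)\le\mu(q)=(1-t)\mu(y).$$
Thus $\mu(y)\le0$. This means $y\leqq p$, so $p\in Q$. ∎

As $Q\neq\mathbb R^m$, Lemma 2 also shows that $RH$ is nonempty.

## 4 Error measure

### 4.1 Definition of $\alpha(S,T)$

We fix a tolerance vector $\varepsilon>0$ and use the measure of Rennen et al. (2009).

**Definition 3.** For $z\in\mathbb R^m$ and nonempty sets $S,T\subseteq\mathbb R^m$, let
$$\alpha(z,T)=\min\{a\in\mathbb R\mid u\leqq z+a\varepsilon\text{ for some }u\in T\},\qquad \alpha(S,T)=\sup_{z\in S}\alpha(z,T).$$

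The proofs below show that the minimum exists for each $T$ that we use. It can be negative, and the supremum can be infinite if $S$ is unbounded.

### 4.2 Calculating $\alpha(PS,IPS)$ and $\alpha(OPS,IPS)$

We obtain the main result by applying Lemma 2 to $p=z+a\varepsilon$.

**Proposition 1.** *Let $IPS$ be a nonempty polytope and let $\varepsilon>0$. For every $z\in\mathbb R^m$,*
$$\alpha(z,IPS)=\max_{H(w,b)\in RH}\alpha(z,H(w,b)),\qquad\text{where}\quad \alpha(z,H(w,b))=\frac{b-w^\top z}{w^\top\varepsilon}. \tag{3}$$
*For every nonempty $S\subseteq\mathbb R^m$,*
$$\alpha(S,IPS)=\max_{H(w,b)\in RH}\frac{b-\inf_{z\in S}w^\top z}{w^\top\varepsilon}, \tag{4}$$
*and the term belonging to $H(w,b)$ equals $\alpha(S,H(w,b))$. If $S=PS$ and (1) holds, each infimum may be taken over $Z$ instead.*

*Proof.* Let $H(w,b)\in RH$. Then $w\ge0$, so $w^\top\varepsilon>0$. A point $p$ lies above a point of $H(w,b)$ if and only if $w^\top p\ge b$: necessity follows from $w\geq 0$, and for sufficiency we take the point $p-(w^\top p-b)w$. For $p=z+a\varepsilon$, this condition reads
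$$a\ge\frac{b-w^\top z}{w^\top\varepsilon}.$$
By Lemma 2, $z+a\varepsilon$ lies above a point of $IPS$ if and only if this holds for all $H(w,b)\in RH$. This proves (3).

Taking the supremum over $z\in S$ and interchanging it with the maximum gives (4). Finally, $PS\subseteq Z$, (1) and $w\ge0$ imply that $w^\top z$ has the same infimum over $PS$ as over $Z$. ∎

For $S=PS$, formula (4) asks for one weighted sum problem per relevant facet. For a polytope $S=OPS$, these problems are LP-problems.

Assumption (1) cannot simply be dropped from the last statement. Take the convex set $Z=\{z\in[0,1]^2\mid z_1+z_2>1\}\cup\{(0,1)\}$ and $IPS=PS=\{(0,1)\}$. The error is $0$, whereas optimizing over $Z$ in (4) gives $1/\varepsilon_2$.

## 5 Transformations

### 5.1 Notation

Let $h(z)=(h_1(z_1),\dots,h_m(z_m))$, where each $h_i:\mathbb R\to\mathbb R$ is continuous and strictly increasing. These are the assumptions of Lemma 9 in Rennen et al. (2009), on which their Lemmas 10–12 rest.

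The inner approximation in the transformed space is a polytope $\mathcal I=\operatorname{conv}\{h(z^1),\dots,h(z^k)\}$. We add dummy points to $\mathcal I$ as in Definition 1 and denote the set of relevant hyperplanes by $\mathcal{RH}$. For a set $T$ in the transformed space, we write $T^{-1}=\{z\mid h(z)\in T\}$.

### 5.2 Calculating $\alpha(S,\mathcal I^{-1})$

The set $\mathcal I^{-1}$ need not be convex. We can still calculate its error by applying Lemma 2 to $p=h(z+a\varepsilon)$.

**Proposition 2.** *Let $h$ and $\mathcal I$ be as in Section 5.1 and let $\varepsilon>0$. For $z\in\mathbb R^m$ and $H=H(w,b)\in\mathcal{RH}$, the value $\alpha(z,H^{-1})$ is the unique solution $a$ of $w^\top h(z+a\varepsilon)=b$, and*
$$\alpha(z,\mathcal I^{-1})=\max_{H\in\mathcal{RH}}\alpha(z,H^{-1}). \tag{5}$$
*For every nonempty $S\subseteq\mathbb R^m$,*
$$\alpha(S,\mathcal I^{-1})=\max_{H(w,b)\in\mathcal{RH}}\ \sup\{a\mid z\in S,\ w^\top h(z+a\varepsilon)\le b\}, \tag{6}$$
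*and the term belonging to $H$ equals $\alpha(S,H^{-1})$. If $S=PS$ and (1) holds, each constraint $z\in PS$ may be replaced by $z\in Z$.*

*Proof.* The range of $h$ is a product of intervals, so it is convex and contains $\mathcal I$. In particular, $H$ contains a point $h(q)$.

Since $w\ge0$, the function $g(a)=w^\top h(z+a\varepsilon)$ is continuous and strictly increasing. It is smaller than $b$ when $z+a\varepsilon<q$ and larger than $b$ when $z+a\varepsilon>q$. Hence $g(a_H)=b$ for exactly one $a_H$. The point $z+a_H\varepsilon$ belongs to $H^{-1}$. Conversely, if $z+a\varepsilon$ lies above a point of $H^{-1}$, then $g(a)\ge b$ and so $a\ge a_H$. Thus $\alpha(z,H^{-1})=a_H$.

As $\mathcal I$ is contained in the range of $h$, the point $z+a\varepsilon$ lies above a point of $\mathcal I^{-1}$ if and only if $h(z+a\varepsilon)$ lies above a point of $\mathcal I$. By Lemma 2, this is equivalent to $a\ge a_H$ for all $H\in\mathcal{RH}$, which proves (5).

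Because $a_H=\max\{a\mid g(a)\le b\}$, taking the supremum over $z\in S$ gives (6). Finally, the constraint $w^\top h(z+a\varepsilon)\le b$ remains valid when $z\in Z$ is replaced by a Pareto point below it. ∎

## 6 Application to non-$IPS$-dominated points

Lemma 2 also gives both dominance tests of Rennen et al. (2009), their Propositions 1 and 2, in one argument.

**Proposition 3.** *Let $y\in IPS$, let $W$ be the set of inner normals of the relevant facets containing $y$, and let $w^+=\sum_{w\in W}w$. Then no point of $IPS$ strongly dominates $y$ if and only if $W\ne\emptyset$, and no point of $IPS$ weakly dominates $y$ if and only if $w^+>0$. Both statements also hold for domination by points of $P$.*

*Proof.* By (2) and the definition of $Q$, it makes no difference whether the dominating point is sought in $IPS$, $P$ or $Q$.

Let $d\ge0$. The inequalities of facets not containing $y$ are strict at $y$. So by Lemma 2, $y-td\in Q$ for some $t>0$ if and only if $w^\top d\le0$ for all $w\in W$. As all these vectors are nonnegative, this is equivalent to $(w^+)^\top d=0$.

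This equation has a solution $d>0$ exactly when $w^+=0$, that is, when $W=\emptyset$. It has a solution $d\ge0$ exactly when $w^+$ has a zero coordinate. ∎

## 7 Comparison with earlier proofs

### 7.1 Proof of Rennen et al.

Rennen et al. (2009) derive the error formula from their Lemmas 1, 2, 4, 5 and 6 and Proposition 4. They repeat the reasoning for transformations in Lemmas 9–12, and they prove the two dominance tests separately. Here, the geometry behind all these results is contained in Lemmas 1 and 2. Their estimate on the position of the irrelevant facets is not needed. The bound $z^{ub}$, the factor $m$ and the nonnegativity of the objectives therefore play no role.

Their argument also leaves one step open. Their Lemma 5 shows that $\alpha(z,H)\le\alpha(z,IPS)$ for all $H\in RH$, and their Lemma 6 states that equality holds for some $H$. The proof of Lemma 6 takes an arbitrary facet through a point of $IPS$ attaining $\alpha(z,IPS)$, and then derives the inequality of Lemma 5 again rather than its reverse.

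An arbitrary facet does not suffice. Let $PS$ be the segment from $(0,2)$ to $(2,0)$, and take $IPS=\{(1,1)\}$, $\varepsilon=(1,1)$ and $z=(0,2)$. Then $\alpha(z,IPS)=1$, but the relevant hyperplane $z_2=1$ gives $-1$. The statement of their lemma is nevertheless correct: the reverse inequality comes from the descent step in our Lemma 2.

### 7.2 Arguments based on duality

The closest short argument that we know is Proposition 10 of Löhne et al. (2021), which reproves a result of Löhne et al. (2014). It bounds the error of an inner approximation that is *defined* by inequalities taken from a dual polyhedron. The link between these inequalities and the faces of $Q$ is the geometric duality theorem of Heyde and Löhne (2008).

To reach Proposition 1 along that route, one needs this theorem, or LP duality together with a rank argument for an optimal dual vertex. One must then still identify the resulting hyperplanes with relevant facets of the bounded polytope $P$. Our proof starts from the facets of $P$. It never has to construct a hyperplane or show that one defines a facet, and it needs neither a dual problem nor the face structure of $Q$.

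## 8 Conclusions

For any positive shifts of the dummy points, the relevant facet inequalities describe $IPS+\mathbb R^m_{\geqq}$. We proved this by one descent step, using only elementary facts about polytopes. The error formula of Rennen et al. (2009), its transformed version and their dominance tests follow by substituting $z+a\varepsilon$, $h(z+a\varepsilon)$ and $y-td$ into this description. Since the sizes of the shifts do not affect correctness, an implementation is free to choose them on numerical grounds. We have not studied which choice works best.
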